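# Convergence Is Not Needed: Rich and Bounded Activations Already Bound the Weights of a ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Nar and Sastry showed that if gradient descent converges on a ReLU network whose activations are bounded and sufficiently rich, then the trained weights are bounded for almost every initialization. Their proof studies the stability of the training dynamics. We prove the theorem with one application of the Rayleigh inequality. The proof uses no dynamics and covers every initialization. We also derive the step-size-dependent form of their bounds and give an elementary proof of the stability fact behind it. That form needs one index corrected, and it needs the activation pattern to converge along with the weights. We show by counterexamples that it is false without either provision.

## 1. Introduction

The weights of a linear model $x\mapsto w^\top x$ cannot be large if its outputs are small on inputs that cover every direction well. This is the Rayleigh inequality:

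$$\lambda_{\min}\Big(\sum\nolimits_i x_ix_i^\top\Big)\,\|w\|_2^2\;\le\;\sum\nolimits_i (w^\top x_i)^2. \tag{1}$$

It holds no matter how $w$ was found.

Theorem 1 of (Nar & Sastry, 2020) is a counterpart of this fact for deep ReLU networks. Its proof writes out the gradient update of each layer and appeals to Lyapunov stability to bound a product of two eigenvalues. It then estimates each eigenvalue from below, and applies (1) only after that. The output layer is treated separately.

In this work, we observe that the last step suffices. On the points that activate it, a ReLU node *is* a linear model, and its outputs are the activations that the theorem assumes to be bounded.

### 1.1. Outline and Contributions

1. In Section 2, we obtain the theorem of Nar and Sastry from (1) alone. One argument handles all layers, and the assumptions on the loss, the algorithm and the initialization drop out.

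2. In Section 3, we obtain the step-size bounds from their appendix, for every step size and in the stronger Frobenius norm. We prove the link between convergence and curvature, which the original argument takes from stability theory.

3. In Section 4, we show that the two provisions in our statement of the step-size bounds are necessary. The proofs of the theorems do not use this section.

### 1.2. Related Work

Step-size bounds for deep linear networks and two-layer ReLU networks appear in (Nar & Sastry, 2018; 2019). We know of no proof of the multi-layer theorem other than the one in (Nar & Sastry, 2020). The use of (1) on the points that activate a node comes from that proof, and inequality (6) below is a form of their stability inequality.

The scheme for showing that gradient descent avoids unstable equilibria is due to (Panageas & Piliouras, 2017; Lee et al., 2019): find a local null set, take a countable cover, and pull it back. It was applied to sharp minima in (Ahn et al., 2022), and to iterations that eventually settle on one of several maps in (Muşat & Boumal, 2025). Our Lemma 1 follows this scheme, with the classical invariant-cone estimate in place of the center-stable manifold theorem.

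The pull-back requires that preimages of null sets be null. This is shown for ReLU networks and almost every step size in (Crăciun & Ghoshdastidar, 2025). The result closest to Lemma 1 is Theorem 2(ii) of (Fang et al., 2026), which covers linear networks at every step size and also uses a cone argument.

## 2. Boundedness from Richness

Consider a finite data set $\{x_i\}_{i\in\mathcal I}$ and the network

$$h_0(x)=x,\qquad h_j(x)=(W_jh_{j-1}(x))_+\quad \forall j\in[L-1],\qquad h_L(x)=W_Lh_{L-1}(x),$$

whose $j$-th layer has $n_j$ nodes. Given weights $\hat W_j$ with activations $\hat h_j$, put $\mathcal I'=\{i\in\mathcal I:\hat h_L(x_i)\ne0\}$. For $j\in[L]$ and $k\in[n_j]$, define

$$\mathcal I_j^k=\{i\in\mathcal I': e_k^\top\hat W_j\hat h_{j-1}(x_i)>0\},\qquad
\lambda_j^k=\lambda_{\min}\Big(\sum\nolimits_{i\in\mathcal I_j^k}\hat h_{j-1}(x_i)\hat h_{j-1}^\top(x_i)\Big).$$

The richness condition of Nar and Sastry is that every $\lambda_j^k$ is positive.

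**Theorem 1.** *Let $\hat W_1,\dots,\hat W_L$ be any weights such that*

$$M=\max_{i\in\mathcal I'}\max_{j\in[L]}\|\hat h_j(x_i)\|_2<\infty,\qquad \lambda=\min_{j\in[L]}\min_{k\in[n_j]}\lambda_j^k>0 .$$

*Then*

$$\|\hat W_j\|_2^2\le\|\hat W_j\|_F^2\le \frac{|\mathcal I'|\,M^2}{\lambda}\qquad\forall j\in[L].$$

Taking the weights to be a limit of gradient descent gives Theorem 1 of (Nar & Sastry, 2020), with "almost every initialization" improved to "every initialization". The bound is attained by a network of width one with unit weights and the single input $x=1$. The proof is in Appendix A.

## 3. Bounds in Terms of the Step Size

The appendix of (Nar & Sastry, 2020) restates the theorem with bounds that involve the step size $\delta$. For these bounds the algorithm does matter.

Let $\theta=(W_1,\dots,W_L)$, with the Euclidean norm on its entries. The *activation pattern* of $\theta$ records, for each training point and hidden node, whether the input to that node is positive. *Freezing* the network at a pattern $G$ means replacing each ReLU, on each training point, with multiplication by the $0$ or $1$ that $G$ records. The outputs of the frozen network are linear in each $W_j$. Its loss $\frac12\sum_i\|h_L(x_i)-y_i\|_2^2$ is therefore a polynomial, which we call $\ell_G(\theta)$. Gradient descent with automatic differentiation is

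$$\theta_{t+1}=\theta_t-\delta\nabla\ell_{G_t}(\theta_t),\qquad G_t=\text{the activation pattern of }\theta_t. \tag{2}$$

As in the original proof, an equilibrium consists of weights together with a pattern. We say that the algorithm *converges to* $(\hat\theta,\hat G)$ if $\theta_t\to\hat\theta$ and $G_t=\hat G$ for all large $t$. The second condition follows from the first whenever the pattern is constant near $\hat\theta$. Limits on the boundary between patterns are allowed as well.

**Theorem 2.** *Fix $L\ge2$, the training data, and any $\delta>0$. For almost every initialization, if (2) converges to an equilibrium at which $\lambda_j^k>0$ for every hidden node, then*

$$\|\hat W_j\|_F^2\le\frac2\delta\sum_{k\in[n_j]}\frac1{\lambda_j^k}\sum_{i\in\mathcal I_j^k}\frac{\|\hat h_{j+1}(x_i)\|_2^2}{\|\hat h_L(x_i)\|_2^2}\qquad\forall j\in[L-1], \tag{3}$$

$$\|\hat W_L\|_F^2\le\frac2\delta\sum_{k\in[n_{L-1}]}\frac1{\max_{i\in\mathcal I_{L-1}^k}\|\hat h_{L-2}(x_i)\|_2^2}. \tag{4}$$

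The proof, in Appendix B, tests the curvature of the loss along rank-one changes of a single layer.

## 4. Limits of the Step-Size Bounds

The printed restatement in (Nar & Sastry, 2020) has $\hat h_j$ where (3) has $\hat h_{j+1}$. This is an indexing slip, since their proof arrives at $\hat h_{j+1}$. The restatement also leaves the convergence of the pattern implicit, although the proof holds the pattern at its equilibrium value. Both points affect whether the statement is true.

**Proposition 1.** *For each of the following, there are a network, a data set, a step size and a nonempty open set of initializations from which it occurs. In both cases the limits satisfy the hypotheses of Theorem 1, and the violation holds in the spectral norm.*

*(a) The weights and the pattern converge, and the limit violates (3) with $\hat h_j$ in place of $\hat h_{j+1}$.*

*(b) The weights converge, and the limit violates (4).*

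The examples are in Appendix C. By Theorem 2, the pattern changes infinitely often in almost all of the runs in (b).

## 5. Discussion

**What the dynamics contribute.** Richness turns a bound on the activations into a bound on the weights, and this involves no training. The role of the step size in (3) is only to supply a bound on the activations.

**Switching patterns.** Switching between unstable linear systems is known to be able to produce a stable system (Liberzon, 2003), and stability at non-differentiable minima of shallow ReLU networks is studied in (Mulayoff et al., 2021). Proposition 1(b) realizes such stabilization in a network with rich activations. Theorem 1 still applies to its limits.

# Appendices

## A. Proof of Theorem 1

For $i\in\mathcal I_j^k$, the input to node $k$ of layer $j$ is positive, so it equals the output of that node. By (1),

$$\lambda_j^k\,\|e_k^\top\hat W_j\|_2^2\;\le\;\sum_{i\in\mathcal I_j^k}\big(e_k^\top\hat W_j\hat h_{j-1}(x_i)\big)^2\;=\;\sum_{i\in\mathcal I_j^k}\big(e_k^\top\hat h_j(x_i)\big)^2. \tag{5}$$

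Summing over $k$ gives $\lambda\|\hat W_j\|_F^2\le\sum_{i\in\mathcal I'}\|\hat h_j(x_i)\|_2^2\le|\mathcal I'|M^2$. ∎

## B. Proof of Theorem 2

We first deduce the theorem from the following lemma, and then prove the lemma.

**Lemma 1.** *Let $L\ge2$ and $\delta>0$. For almost every initialization, if (2) converges to $(\hat\theta,\hat G)$, then $\nabla^2\ell_{\hat G}(\hat\theta)\preceq(2/\delta)I$.*

*Proof of Theorem 2.* Freeze the network at $\hat G$. Its activations agree with the true ones at $\theta_t$ for large $t$, and by continuity at $\hat\theta$. In particular, $\hat G$ records a $1$ at every hidden node with nonzero output.

Fix $i\in\mathcal I'$ and write $h_j=\hat h_j(x_i)$. None of these vectors is zero, because $h_L\neq 0$. Move $\hat W_m$ with velocity $uh_{m-1}^\top/\|h_{m-1}\|_2^2$, so that $W_mh_{m-1}$ moves with velocity $u$. All outputs are affine along this line, so the second derivative of $\ell_{\hat G}$ is the sum of their squared speeds. By Lemma 1, the velocity $v$ of the output at $x_i$ satisfies

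$$\|v\|_2^2\le\frac2\delta\,\frac{\|u\|_2^2}{\|h_{m-1}\|_2^2}. \tag{6}$$

For $m=j+1$ and $u=h_{j+1}$, we have $v=h_L$. Hence $\|h_j\|_2^2\le(2/\delta)\|h_{j+1}\|_2^2/\|h_L\|_2^2$. Inserting this into (5), dividing by $\lambda_j^k$ and summing over $k$ gives (3).

For $m=L-1$, $u=e_k$ and $i\in\mathcal I_{L-1}^k$, we have $v=\hat W_Le_k$. Choosing the best $i$ in (6) and summing over $k$ gives (4). ∎

*Proof of Lemma 1.* Write $T_G(\theta)=\theta-\delta\nabla\ell_G(\theta)$.

*Step 1: preimages of null sets under $T_G$ are null.* The zero set of a nonzero polynomial is null, and $T_G$ is a local diffeomorphism wherever $\det DT_G\ne0$. It is therefore enough to find one point, real or complex, at which the polynomial $\det DT_G$ is nonzero.

If $L\ge3$, then $\ell_G$ has no quadratic terms, so $DT_G(0)=I$.

If $L=2$, the outputs are homogeneous quadratics. The polynomial $q(\theta)=\ell_G(\sqrt{-1}\,\theta)$ is then the frozen loss with targets $-y_i$, so it is nonnegative for real $\theta$. Thus $\delta q(\theta)+\|\theta\|^2/4$ has a real minimizer $\xi$. The second-order condition there gives $DT_G(\sqrt{-1}\,\xi)=I+\delta\nabla^2q(\xi)\succeq I/2$.

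*Step 2: almost no orbit stays near a point of large curvature.* Suppose $\nabla^2\ell_G(p)$ has an eigenvalue above $2/\delta$. Then the symmetric matrix $A=DT_G(p)$ has an eigenvalue of modulus above $1$. Let $1+4\eta$ be the least such modulus, and let $P$ be the orthogonal projection onto the sum of the eigenspaces with modulus above $1$. Put $Q=I-P$ and $V(d)=\|Pd\|-\|Qd\|$.

Choose an open ball $B\ni p$ on which $\|DT_G-A\|_2\le\eta$. If two points of $B$ differ by $d$, their images differ by some $d'$ with $\|d'-Ad\|\le\eta\|d\|$. Hence

$$V(d')\ge(1+4\eta)\|Pd\|-\|Qd\|-2\eta\big(\|Pd\|+\|Qd\|\big)=(1+2\eta)V(d).$$

Since $B$ is bounded, two points whose $T_G$-orbits both stay in $B$ cannot differ by a nonzero vector in the range of $P$. So the Borel set $S_{G,B}=\bigcap_{t\ge0}T_G^{-t}(B)$ meets each line in one fixed direction at most once. It is null by Fubini's theorem.

*Step 3: conclusion.* For each of the finitely many patterns $G$, countably many of these balls cover all such points $p$. A convergent run that violates the lemma eventually enters one of the corresponding sets $S_{G,B}$. Its initialization then lies in $T_{G_0}^{-1}\cdots T_{G_{t-1}}^{-1}(S_{G,B})$ for some finite sequence of patterns. There are countably many such sets, and each is null by Steps 1 and 2. ∎

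## C. Proof of Proposition 1

**(a)** Take $L=2$, scalar weights, the single point $(x,y)=(1,9)$, and $\delta=1/18$. Near $(W_1,W_2)=(3,3)$ the pattern is constant, and the residual $r=W_1W_2-9$ is updated as

$$r\leftarrow r\,\big(1-\delta(W_1^2+W_2^2)+\delta^2W_1W_2\,r\big).$$

The factor in parentheses vanishes at $(3,3)$, and each step has length $O(|r|)$. Every run that starts close enough therefore stays nearby and converges, with $\hat W_1,\hat W_2>0$ and $\hat W_1\hat W_2=9$. Richness holds at the limit. The printed bound reads $\hat W_1^2\le36\,\hat W_1^2/81$, which is false.

**(b)** Take $L=3$, widths $(n_0,n_1,n_2,n_3)=(3,2,1,1)$, and $\delta=1/4$. Let $W_1$ have rows $w_1^\top,w_2^\top$, and write $W_2=(b_1,b_2)$ and $W_3=c$. For small $\epsilon>0$, define $\theta^*$ by

$$w_1=e_1/\epsilon,\qquad w_2=e_2,\qquad b_1=\epsilon,\qquad b_2=c=1.$$

Define a polynomial map $z(\theta)\in\mathbb R^6$, which vanishes at $\theta^*$, by

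$$cb_1w_1=e_1+(z_1/\epsilon,\ \epsilon z_3,\ \epsilon z_4),\qquad cb_2w_2=e_2+(z_5,\ \sqrt3z_6,\ z_2).$$

Up to $O(\epsilon)$, the differentials of $z_1,\dots,z_6$ at $\theta^*$ are

$$db_1,\quad dw_{23},\quad dw_{12},\quad dw_{13},\quad dw_{21},\quad (dw_{22}+db_2+dc)/\sqrt3 .$$

Thus $Dz\,Dz^\top=I+O(\epsilon)$ at $\theta^*$.

*The data.* We use the seven inputs below, with the outputs of $\theta^*$ as targets. All targets are positive. Near $\theta^*$, the only entry of the pattern that varies is

$$g=\mathbb I\{w_2^\top x_1>0\}=\mathbb I\{8z_2+3\epsilon z_5>0\}.$$

For fixed $g$, each residual is exactly linear in $z$. The table gives its coefficients up to $O(\epsilon)$.

| $i$ | $x_i$ | active first-layer nodes | residual |
|---|---|---|---|
| 1 | $(3\epsilon,\,0,\,8)$ | 1, and 2 if $g=1$ | $3z_1+8gz_2$ |
| 2 | $\sqrt{6/5}\,(\epsilon,\,\epsilon,\,-2)$ | 1, 2 | $\sqrt{6/5}\,(z_1-2z_2)$ |
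| 3 | $(\epsilon,\,-1,\,0)$ | 1 | $z_1$ |
| 4 | $(\epsilon^2,\,-2/\epsilon,\,0)$ | 1 | $-2z_3$ |
| 5 | $(\epsilon^2,\,-1,\,2/\epsilon)$ | 1 | $2z_4$ |
| 6 | $(-2,\,\epsilon,\,0)$ | 2 | $-2z_5$ |
| 7 | $(-\epsilon,\,2/\sqrt3,\,0)$ | 2 | $2z_6$ |

Adding the squares, the frozen loss is $\frac12z^\top H_gz$, where $H_g=4(I+p_gp_g^\top)+O(\epsilon)$ and

$$p_0=(3,-1,0,0,0,0)/\sqrt5,\qquad p_1=(3,9,0,0,0,0)/\sqrt5,\qquad p_0^\top p_1=0 .$$

*Convergence.* One step sends $z$ to $z^+=z-\frac14Dz\,Dz^\top H_gz+O(\|z\|^2)$, where the last constant depends on $\epsilon$. Given $\eta>0$, we can therefore choose $\epsilon$, and then a bounded neighborhood $U$ of $\theta^*$, so that throughout $U$,

$$\|z^++p_gp_g^\top z\|\le\eta\|z\|,\qquad(2g-1)z_2\ge-\eta\|z\|. \tag{7}$$

We claim that for small enough $\eta$, any three consecutive steps obeying (7) at least halve $\|z\|$. If not, normalize the first vector and let $\eta\to0$ along a subsequence. This produces vectors with $z^{(3)}\ne0$ and

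$$z^{(t+1)}=-p_{g_t}p_{g_t}^\top z^{(t)},\qquad(2g_t-1)z_2^{(t)}\ge0,\qquad t=0,1,2.$$

Orthogonality forces $g_0=g_1=g_2$. Then $z^{(1)}$ is a nonzero multiple of $p_{g_0}$, and $z^{(2)}$ is a negative multiple of $z^{(1)}$. Their second coordinates are nonzero and have opposite signs, which contradicts $g_1=g_2$. This proves the claim.

In $U$, both the step length and $\|z^+\|$ are $O(\|z\|)$. By the claim, the path from $\theta_0$ up to and including its first exit from $U$ has length $O(\|z(\theta_0)\|)$. Every run that starts close enough to $\theta^*$ thus stays in $U$ and converges to a point within $O(\|\theta_0-\theta^*\|)$ of $\theta^*$.

*The limit.* At $\theta^*$, the two first-layer nodes are activated by the bases $\{x_3,x_4,x_5\}$ and $\{x_2,x_6,x_7\}$, respectively. The vectors $h_1(x_3)$ and $h_1(x_7)$ span $\mathbb R^2$, and all values of $h_2$ and $h_3$ are positive. Richness therefore holds at $\theta^*$ and at all nearby points.

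Finally, (4) would give $\hat c^{\,2}\|\hat h_1(x_1)\|_2^2\le8$. The left side equals $9$ at $\theta^*$, so (4) fails at every limit close enough to $\theta^*$. ∎
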